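# Decision Markets and Average Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a decision market, agents trade one conditional contract for each action open to a principal, who then takes the action with the highest price. Othman and Sandholm showed that under every pricing rule there are probabilities and prices at which a risk-neutral last trader gains by bidding an inferior action above the best one. Their proof measures the gain from correcting a price and then makes the loss from overshooting small by comparison. We give a proof with no such estimate. We fix the trade first and place the true probabilities between its average price and its final price. We also give a short account of their single-expert results, for payoffs that depend only on the outcome and the probability reported for the chosen action, with two corrections to the statements.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

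**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Automated Market Makers, Manipulation, Scoring Rules

## 1. INTRODUCTION

A company choosing between two products can open a market on the success of each, launch the one with the higher price, and cancel the bets on the other. Markets of this kind were proposed by Hanson [1999]. Their weakness is that a trader who moves the prices also determines which of her bets will count.

Othman and Sandholm [2010] proved that no pricing rule removes this weakness. Their Theorem 8, which we take as the main theorem of their paper, says that every pricing rule can reward a trader for raising the price of an inferior action above that of the best action. Our purpose is to simplify its proof.

The argument is as follows. A purchase that drives a price up to $b$ is filled at an average price $c<b$. Let the two best actions have different success probabilities, both between $c$ and $b$, and let the better one be correctly priced. Making the purchase in the worse action is profitable, because its probability exceeds $c$. It also wins the decision, because the price of the better action is below $b$. Trading in the correctly priced action offers no gain.

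The earlier paper also studies a single expert paid by a scoring rule. For completeness, we begin with a brief derivation of its results for the max decision rule. We then turn to markets and give the proof in full. Section 3 uses nothing from Section 2, and neither relies on a result from the literature on elicitation.

## 2. A SINGLE EXPERT

In this section we determine which scalar scoring rules make an expert truthful when the principal follows her most optimistic forecast.

### 2.1 Setting

A principal wants an outcome $o$ and must take one of the actions $d_1,\dots,d_n$, where $n\ge2$. A risk-neutral expert believes that $\mathbb P(o\mid d_i)=p_i\in(0,1)$, and reports a vector $\mathbf r\in(0,1)^n$. The principal uses the *max decision rule*: he takes an action with the largest $r_i$, breaking ties in a fixed way.

**Definition 1.** A *scalar scoring rule* is a pair $f,g:(0,1)\to\mathbb R$. If $x$ was reported for the chosen action, it pays $f(x)$ when $o$ occurs and $g(x)$ otherwise. Write
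$$S(x,t)=tf(x)+(1-t)g(x),\qquad \mathbb T(t)=S(t,t),\qquad h=f-g.$$
The rule is *strictly proper* if $S(x,t)<\mathbb T(t)$ whenever $x\ne t$.

This is the form of rule used in Section 2.3 of Othman and Sandholm [2010]. Note that $S(x,t)$ is affine in $t$ with slope $h(x)$.

**Definition 2.** The rule is *quasi-strictly proper* if a truthful report is always optimal and, whenever $p_i$ is the unique largest belief, every report with $r_i\ne p_i$ is strictly worse.

The original definition also asks for strictness at ties. No scalar rule can provide that: if the belief $(t,t)$ selects $d_1$, then the report $(t/2,t)$ earns as much as the truth.

### 2.2 Results

The next theorem contains Theorems 5 and 7 of Othman and Sandholm, with ties treated as above. More general characterizations, in terms of convex functions, are due to Chen and Kash [2011], Chen et al. [2014], and Oesterheld and Conitzer [2021]. The arguments here are elementary versions of familiar ones, and we claim no new idea in this section.

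**THEOREM 1.** *For a scalar scoring rule and the max decision rule, the following are equivalent.*

*(a) The rule is quasi-strictly proper.*

*(b) The rule is strictly proper and $\mathbb T$ is strictly increasing.*

*(c) The rule is strictly proper and $f>g$ everywhere.*

PROOF. Assume (a), and let the belief be $(t,s,\dots,s)$ with $s<t$. Reporting $x\ne t$ for $d_1$ and less than $x$ for the other actions gives $S(x,t)<\mathbb T(t)$. Reporting $s$ for $d_2$ and less than $s$ for the other actions gives $\mathbb T(s)<\mathbb T(t)$. This is (b).

Assume (b). For $s<t$ we have $S(t,s)<\mathbb T(s)<S(t,t)$, so the slope $h(t)$ is positive. This is (c).

Assume (c), and let $t=\max_i p_i$. A report that selects $d_j$ earns
$$S(r_j,p_j)\le S(r_j,t)\le S(t,t).$$
The right side is the truthful payoff, and equality throughout requires $p_j=t=r_j$. This gives (a). ■

A symmetric rule, meaning one with $f(1-x)=g(x)$, has $f(1/2)=g(1/2)$ and so fails (c). That is their Theorem 6. For differentiable rules, a standard calculation in the manner of Savage [1971] gives the following.

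**COROLLARY 1.** *A differentiable scalar rule is quasi-strictly proper for the max decision rule if and only if $h$ is positive and strictly increasing, and $tf'(t)+(1-t)g'(t)=0$ for all $t$.*

PROOF. By Theorem 1, it suffices to show that the last two conditions are equivalent to strict properness. We have
$$\mathbb T(t)-S(x,t)=\mathbb T(t)-\mathbb T(x)-(t-x)h(x).$$
For a strictly proper rule, the differential equation is the first-order condition. Adding the displayed identity to its copy with $x$ and $t$ exchanged gives $(t-x)(h(t)-h(x))>0$ for $x\neq t$.

Conversely, the differential equation gives $\mathbb T'=h$. By the mean value theorem, the displayed quantity equals $(t-x)(h(\xi)-h(x))>0$ for some $\xi$ strictly between $x$ and $t$. ■

The original characterization omits the requirement that $h$ increase. It is needed, since $f(t)=2+(1-t)^2$ and $g(t)=t^2$ satisfy the other two conditions but have $h(t)=3-2t$.

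## 3. DECISION MARKETS

We now replace the expert by traders who deal with an automated market maker, and prove the main theorem.

### 3.1 Setting and prior work

There are $n\ge2$ actions, with true success probabilities $p_1,\dots,p_n\in(0,1)$. Each action has its own contract, a share of which pays one dollar if $o$ occurs. At the close, the principal takes an action with the highest price, and trades in all other contracts are canceled. We study the last trader. She is risk neutral, knows the $p_i$, has no budget constraint, and holds no earlier position.

**Definition 3.** A *pricing rule* is a continuous, strictly increasing function $q:(0,1)\to\mathbb R$. When net demand for a contract is $x$, its marginal price is $q^{-1}(x)$.

Such market makers descend from Hanson [2003]. Othman and Sandholm also assume that $q$ is continuously differentiable, which we do not need.

A trade that moves a price from $a$ to $b\ne a$ has signed size and *average price*
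$$N=q(b)-q(a),\qquad c=\frac1N\int_{q(a)}^{q(b)}q^{-1}(x)\,dx.$$
Being an average of prices strictly between $a$ and $b$, the number $c$ is strictly between them too.

A buyer pays $Nc$ and receives $N$ if $o$ occurs. A seller pays $|N|(1-c)$ and receives $|N|$ if it does not. In both cases, if the action is taken and has success probability $t$, the expected profit is
$$N(t-c). \tag{1}$$
Both $N$ and $Nc$ add over consecutive trades, so only a trader's net move in each contract matters.

Othman and Sandholm start from a correctly priced best action and an underpriced rival. They fix the rival's probability and compute the gain $z$ from correcting its price. They then choose the gap between the two probabilities so small that a second integral, which accounts for the loss from overshooting, is at most $z/2$. Theirs is the only earlier proof we know of this manipulation for all pricing rules.

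The closest later result is due to Chen et al. [2011]: a strictly proper decision market must give every action positive probability. This covers many more decision rules. However, a failure of strict properness does not by itself supply a strictly profitable deviation, or one that inflates an inferior action.

We keep the starting configuration of Othman and Sandholm, and the gap between average and marginal price is a familiar fact. Our change is to choose the trade before the probabilities.

### 3.2 The impossibility for the max decision rule

**EXAMPLE 1.** *Under the linear rule $q(x)=x$, raising a price from $.1$ to $.9$ buys $.8$ shares at an average price of $.5$. Let the true probabilities be $(.7,.6)$ and the prices be $(.7,.1)$. Making this purchase in the second contract selects the inferior action and earns $.8(.6-.5)>0$.*

The example uses only the ordering $.5<.6<.7<.9$. Every pricing rule leaves room for such an ordering.

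**THEOREM 2** (Othman and Sandholm [2010], Theorem 8). *Let the principal use the max decision rule, and give each of the $n\ge2$ contracts any pricing rule. Fix any $0<a<b<1$. There are true probabilities and initial prices such that:*

1. *Action $d_1$ is uniquely best, is correctly priced, and has the highest price. Action $d_2$ has price $a$.*
2. *Raising only the price of $d_2$, to $b$, puts it above every other price and gives the last trader positive expected profit.*
3. *Every choice of trades that selects an action other than $d_2$ gives her expected profit at most zero.*

PROOF. Raising the price of $d_2$ from $a$ to $b$ buys $N>0$ shares at an average price $c\in(a,b)$. Choose the true probabilities so that
$$c<p_2<p_1<b,$$
with $p_i=a$ for $i>2$. Start $d_2$ at price $a$ and every other action at its true probability. The purchase selects $d_2$ because $b>p_1$, and it earns $N(p_2-c)>0$. If any other action is selected, the only contract that counts started at its true value. A net purchase in it is made above that value and a net sale below it, so by (1) the profit is at most zero. ■

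In particular, the manipulation is strictly better than moving all prices to the truth, and every profitable choice of trades leads the principal to the inferior action. The theorem does not say that this purchase is the most profitable manipulation. As Othman and Sandholm note, a trader can also select $d_2$ by depressing the price of $d_1$.

No instance of the original construction is lost. When $d_1$ is correctly priced and in the lead, the best profit consistent with selecting it is zero. By (1), a purchase that selects $d_2$ does better *exactly* when its average price is below $p_2$.

### 3.3 Later arrivals

Othman and Sandholm follow their theorem with an example in which an unending stream of accurate traders fails to undo the manipulation. Our proof gives a precise version.

**COROLLARY 2.** *After the purchase constructed in Theorem 2, let new traders with accurate beliefs arrive one at a time. Suppose each trades in at most one contract, and only if her expected profit would be positive were the market to close immediately afterward. Then the max decision rule selects $d_2$ after every arrival.*

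PROOF. While all contracts other than that of $d_2$ are correctly priced, a positive profit requires trading in $d_2$ and leaving it selected. Such a trade moves no other price, so the claim follows by induction. ■

The restriction to one contract, which the original example does not state, cannot simply be dropped. Without it, one trader can profitably sell $d_2$ down to $p_2$ while pushing all other prices lower still through trades that would be canceled. The next trader then profits by restoring $d_1$ to $p_1$, which selects the best action.

## 4. CONCLUSION

We reproved that a decision market with separately priced conditional contracts and the max decision rule can be manipulated by its last trader, whatever the pricing rules. The principal acts on the final price of a purchase, while the trader pays its average price. Any two distinct probabilities between these prices yield a counterexample, so there is no need to weigh a gain against a loss or to make a parameter small.

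The argument concerns the last trader, and Corollary 2 concerns myopic ones. It would be interesting to know whether average prices also give a simple description of equilibria among traders who anticipate one another.
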